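# On ranking *via* sorting when items are not interchangeable

Claude

*Autonomous unpublished manuscript*

## Abstract

For ranking losses that treat all items alike, a convex surrogate followed by a sort can be consistent only when square loss regression is. We ask whether this is a limitation of convexity or an effect of the symmetry. We study *top-down* losses, for which a user who seeks an item gains when it is promoted and ignores what comes after it. We determine all top-down losses that have a calibrated convex surrogate. They are those with connected argmins, and these are exactly the losses that obey the generalized conservation laws of stochastic scheduling. Their optimal rankings sort by a Klimov–Gittins index, which in general is not an expected utility. An explicit hinge loss, evaluated with one sort, is calibrated for each of them. Regression is consistent only if the user is also indifferent to the order of the items already passed. Otherwise, every regression can lose an arbitrarily large factor, even with three items.

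## 1 Introduction

A learned ranker usually outputs one score per item and lets a sort do the rest. The scores are commonly trained with a convex surrogate, the simplest being the square loss against a utility computed from the supervision. Calauzènes and Usunier [4] proved that, for consistency, the simplest choice is also the most general. A ranking loss has a calibrated convex surrogate if and only if its sets of optimal rankings are connected, and then sorting by expected utility is optimal. This explains earlier impossibility results for the pairwise disagreement, the Average Precision (AP) and the Expected Reciprocal Rank (ERR) [5, 7].

Their definition of a ranking loss makes items interchangeable, and a user who wants item $i$ cares only about its rank. Many user models do not fit. Long documents delay a reader more than short ones [18], some advertisements drive more users away [12], and handling one kind of message creates work of another kind. This leads to our question: *when items are not interchangeable, which ranking tasks are solved by a convex surrogate and a sort, and is regression still enough?*

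In Section 3, we answer it for top-down losses, a class that contains these models and all ranking losses of [4]. Connectedness still characterizes convex calibration, and we find all losses that have this property. They are the linear objectives over the extended polymatroids of scheduling theory [1, 2]. That theory derives optimal priority indices from conservation laws, and our result is a converse: connected argmins force the laws. We also identify the thin subfamily on which regression is consistent.

In Section 4, we construct a hinge loss that is calibrated for the whole family, with a linear excess risk bound. We then show that its advantage over regression is unbounded.

The equivalence between convex risk minimization and regression therefore depends on the user model. Once the order of the items already passed matters, hinge losses solve tasks that no expected utility solves.

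## 2 Preliminaries: Calibration and top-down losses

### 2.1 Score-and-sort and calibration

We use the framework of [4]. There are $n\ge2$ items, and $\sigma(k)$ is the item at rank $k$ in $\sigma\in\mathfrak S_n$. The sets $\sigma[k]=\{\sigma(1),\dots,\sigma(k)\}$, $k\in[n]$, are the *prefixes* of $\sigma$. For $s\in\mathbb R^n$, $\operatorname{argsort}(s)$ is the set of rankings with $s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}$.

The supervision lies in a finite set $\mathcal Y$, and $\mathcal Q$ is the set of distributions over $\mathcal Y$. For a task loss $L:\mathcal Y\times\mathfrak S_n\to\mathbb R$ and a surrogate $\Phi:\mathcal Y\times\mathbb R^n\to\mathbb R_+$, let
$$\ell(q,\sigma)=\mathbb E_q L(Y,\sigma),\quad \operatorname{opt}(q)=\operatorname*{argmin}_\sigma \ell(q,\sigma),\quad \phi(q,s)=\mathbb E_q\Phi(Y,s),\quad \underline\phi(q)=\inf_s\phi(q,s).$$
The surrogate is *calibrated* if for every $q$ there is $\delta>0$ such that
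$$\phi(q,s)\le\underline\phi(q)+\delta\ \Longrightarrow\ \operatorname{argsort}(s)\subseteq\operatorname{opt}(q).$$
Convexity and smoothness of $\Phi$ always refer to $s$. The loss $L$ is *compatible with expected utility* (CEU) if some $u:\mathcal Y\to\mathbb R^n$ satisfies $\operatorname{argsort}(\mathbb E_q u)\subseteq\operatorname{opt}(q)$ for all $q$. Equivalently, $\|s-u(y)\|^2$ is calibrated.

The *neighbors* of $\sigma$ are the $n-1$ rankings $\sigma\tau_k$ obtained by swapping ranks $k$ and $k+1$. A set of rankings is *connected* if it induces a connected subgraph of the neighbor graph. If $C\subseteq\mathbb R^n$ is connected, then $\bigcup_{s\in C}\operatorname{argsort}(s)$ is connected [4, Prop. 9].

### 2.2 Top-down losses

**Definition 1.** *A loss $L$ is* top-down *if for each item $i$ there is $q^{(i)}\in\mathcal Q$ such that $c_i(\sigma)=\ell(q^{(i)},\sigma)$ satisfies:*

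- *(T1) $c_i$ strictly decreases when $i$ is swapped with the item immediately above it;*
- *(T2) $c_i$ does not change when the items below $i$ are reordered.*

Thus $c_i$ is the cost to a user who seeks $i$. It may depend on which items precede $i$ and on their order. In [4, Def. 3], $c_i$ depends on the rank of $i$ alone, and the family of inner risks must also be invariant under relabeling of the items.

We fix the $q^{(i)}$ and write $c(\sigma)=(c_1(\sigma),\dots,c_n(\sigma))$. For nonzero $t\in\mathbb R^n_+$, let $q_t$ be the mixture of the $q^{(i)}$ with weights proportional to $t$. Then $\operatorname{opt}(t):=\operatorname{opt}(q_t)$ is the set of minimizers of $\langle t,c(\cdot)\rangle$.

**Lemma 2.** *Let $L$ be top-down, $\sigma\in\mathfrak S_n$ and $m\in[n]$. For some $t\ge0$ with support $\sigma[m]$, the set $\operatorname{opt}(t)$ consists of the rankings that agree with $\sigma$ on the first $m$ ranks.*

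*Proof.* Take $t_{\sigma(k)}=\epsilon^k$ for $k\le m$. The rankings in the statement have equal cost by (T2). Suppose that $\nu$ first differs from $\sigma$ at rank $k\le m$. The costs of $\sigma(1),\dots,\sigma(k-1)$ agree by (T2). We can turn $\nu$ into $\sigma$ by promoting $i=\sigma(k)$ to rank $k$ and reordering the items below it, so $c_i(\nu)>c_i(\sigma)$. For small $\epsilon$, this term dominates. □

Taking $m=n$ gives a distribution $q^\sigma$ with unique optimum $\sigma$. We use it to break ties:
$$\sigma\in\operatorname{opt}(q),\quad 0<\epsilon\le1\quad\Longrightarrow\quad\operatorname{opt}\big((1-\epsilon)q+\epsilon q^\sigma\big)=\{\sigma\}.\tag{1}$$

## 3 Conservation laws and connectedness

A *weight system* assigns to each nonempty $S\subseteq[n]$ a probability vector $a^S\in\mathbb R^n$ whose support is exactly $S$.

**Definition 3.** *A top-down loss is* conservative *if there are a weight system, numbers $b(S)$, and maps $u_0:\mathcal Y\to\mathbb R$ and $u:\mathcal Y\to\mathbb R^n$ such that, for all $S$, $\sigma$ and $y$,*
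$$\langle a^S,c(\sigma)\rangle\ge b(S),\quad\text{with equality if and only if $S$ is a prefix of $\sigma$},\tag{2}$$
$$L(y,\sigma)=u_0(y)+\langle u(y),c(\sigma)\rangle.\tag{3}$$

Condition (2) is a strict form of the generalized conservation laws of [1]: reordering a prefix redistributes cost among its items but conserves a weighted total. In particular, $\langle a^{[n]},c(\cdot)\rangle$ is constant.

Note that (2) by itself implies (T1) and (T2). The equalities for $\sigma[1],\dots,\sigma[k]$ determine $c_{\sigma(k)}(\sigma)$ by substitution, which gives (T2). If promoting $i$ by one rank creates the new prefix $S$, the strict inequality for $S$ before the swap gives (T1).

**Theorem 4.** *For a top-down loss $L$, the following are equivalent:*

1. *$L$ has a calibrated convex surrogate;*
2. *$\operatorname{opt}(q)$ is connected for every $q$;*
3. *all nonempty sublevel sets of all inner risks $\ell(q,\cdot)$ are connected;*
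4. *some continuous $g:\mathcal Q\to\mathbb R^n$ satisfies $\operatorname{argsort}(g(q))\subseteq\operatorname{opt}(q)$ for all $q$;*
5. *$L$ is conservative.*

The proof is in Appendix A. Its main step shows that connectedness allows the polyhedron of cost vectors at most $n$ edges per vertex. This is the least possible number in dimension $n$, and it determines all the facets. We now describe the optimal scores, compare them with utilities, and give an example.

### 3.1 Indices in place of expected utilities

The next lemma is the adaptive greedy algorithm of Klimov [13], in the general form of [1, 2].

**Lemma 5.** *Given a weight system, every $\mu\in\mathbb R^n$ has a unique representation $\mu=\sum_S\lambda_Sa^S$ in which $\lambda_S\ge0$ for $S\ne[n]$ and the sets with $\lambda_S\neq0$ form a chain. The* index *$\gamma(\mu)=\sum_S\lambda_S\mathbf 1_S$ is continuous and piecewise linear in $\mu$.*

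*Proof.* The remainder $\mu-\lambda_{[n]}a^{[n]}$ must be nonnegative with a zero coordinate, which forces $\lambda_{[n]}=\min_i\mu_i/a_i^{[n]}$. If the remainder is nonzero, its support must be the next set of the chain, and its coefficient is forced in the same way. Iterating proves existence and uniqueness. The index is linear on each closed cone $\mathbb Ra^{[n]}+\sum_{k<n}\mathbb R_+a^{\sigma[k]}$, and these finitely many cones cover $\mathbb R^n$. □

A ranking belongs to $\operatorname{argsort}(\gamma(\mu))$ exactly when all sets of the chain are among its prefixes. For a conservative loss and $\mu=\mathbb E_qu$, the inner risk is a constant plus $\sum_S\lambda_S\big(\langle a^S,c(\sigma)\rangle-b(S)\big)$. Hence
$$\operatorname{opt}(q)=\operatorname{argsort}\big(\gamma(\mathbb E_qu)\big),\qquad\text{and likewise}\qquad\operatorname{opt}(t)=\operatorname{argsort}(\gamma(t)).\tag{4}$$
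One can therefore estimate $\mathbb E_qu$ and run Klimov's algorithm at prediction time. Our concern, as in [4], is whether training can produce scores that only need to be sorted.

### 3.2 When regression is consistent

**Theorem 6.** *Let $L$ be conservative and write $a=a^{[n]}$. The following are equivalent:*

- *(a) $L$ is CEU;*
- *(b) $L$ has a calibrated, convex, real-analytic surrogate for which $\phi(q_a,\cdot)$ attains its minimum;*
- *(c) every $a^S$ is proportional to the restriction of $a$ to $S$;*
- *(d) every $c_i(\sigma)$ depends only on the set of items above $i$, and not on their order.*

The proof is in Appendix B. Condition (c) is the case of ordinary polymatroids [16], whose edges were described by Topkis [19]. There the index reduces to a ratio rule, as in Smith [17]. By (b), logistic, exponential and softmax losses with attained minima solve no more tasks than the square loss.

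When $c_i$ depends only on the rank, we obtain a closed form.

**Corollary 7.** *Let $L$ be top-down, with each $c_i$ a function of the rank of $i$. Then $L$ has a calibrated convex surrogate if and only if, for some $v_0$, $v$ and $w_1<\dots<w_n$,*
$$L(y,\sigma)=v_0(y)+\sum_{k=1}^n w_k\,v_{\sigma(k)}(y).$$

*Proof.* A loss of this form is CEU by the rearrangement inequality. Conversely, Theorem 4 gives (2) and (3). Write $c_i(\sigma)=w^i_{\sigma^{-1}(i)}$. Swapping $i$ and $j$ at ranks $k,k+1$ preserves $\langle a,c\rangle$, so $a_i(w^i_{k+1}-w^i_k)$ is positive and independent of $i$. Thus $a_ic_i(\sigma)$ equals $w_{\sigma^{-1}(i)}$ plus a constant, for one increasing sequence $w$. Substitute this in (3). □

The gain-based metrics such as the DCG, which are the examples of CEU ranking losses in [4], are thus the only ones.

### 3.3 A task with no utility: the priority inbox

Consider ranking $n$ categories of messages. Initially, one message of each category is pending. At each step, the user handles a pending message of the highest-ranked category available. Handling a message of category $i$ replaces it by one of category $j$ with probability $P_{ij}$, and otherwise closes the thread. The matrix $P$ is known and has spectral radius below one.

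Let $c_i(\sigma)$ be the expected number of pending messages of category $i$, summed over all steps. The supervision $y\in\{0,1\}^n$ marks the urgent categories, and $L(y,\sigma)=\langle y,c(\sigma)\rangle$. This is Klimov's model without arrivals, and its conservation laws are classical [1]. Appendix C verifies the strict form that we need.

**Proposition 8.** *The inbox loss is conservative, with $a^S$ proportional on $S$ to $(I-P_{SS})^{-1}\mathbf 1$.*

Let $n\ge3$ and let $P_{12}=1$ be the only nonzero entry. The ratio $a^S_1/a^S_3$ is $1$ for $S=\{1,3\}$ and $2$ for $S=[n]$. So a calibrated convex surrogate exists, but no regression is consistent. With $\mu=\mathbb E_qY$, the optimal rankings sort
$$\big(\max(\mu_1/2,\ \mu_1-\mu_2),\ \mu_2,\ \dots,\ \mu_n\big).$$

| Task | $c_i$ depends on | Convex surrogate | Regression |
|---|---|---|---|
| DCG | the rank of $i$ | yes | yes |
| ERR, AP | the rank of $i$ | no | no |
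| Weighted reading time, unequal lengths | the set above $i$ | yes | yes |
| Priority inbox | the sequence above $i$ | yes | no, in general |

*Table 1: Top-down losses and the approaches that are consistent with score-and-sort.*

## 4 Calibrated surrogate losses

### 4.1 A hinge loss for every conservative task

Given a weight system, let $\alpha\le1/2$ be its smallest positive entry. Set $M=2/\alpha$ and
$$D(s)=\max_{\emptyset\ne S\subseteq[n]}\Big\{M^{|S|}+\langle a^S,s\rangle\Big\}.$$
For a conservative loss, define
$$p(y)=\kappa u(y)+\Big(1-\kappa\sum_iu_i(y)\Big)a^{[n]},$$
with $\kappa>0$ small enough that every $p(y)$ is a positive probability vector. By (2) and (3), $\langle p(y),c(\sigma)\rangle-\kappa L(y,\sigma)$ does not depend on $\sigma$. Let $W=\max_{\sigma,\nu}\|c(\sigma)-c(\nu)\|_\infty$.

**Theorem 9.** *Let $L$ be conservative. The convex surrogate*
$$\Phi(y,s)=D(s)-\langle p(y),s\rangle$$
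*is nonnegative and calibrated. For all $q$, $s$ and $\sigma\in\operatorname{argsort}(s)$,*
$$\ell(q,\sigma)-\min_\nu\ell(q,\nu)\le\frac W\kappa\big(\phi(q,s)-\underline\phi(q)\big).\tag{5}$$
*The same holds with $D(s)$ replaced by $\mathbb E\,D(s+\xi)$, for any random vector $\xi$ in $[-1,1]^n$.*

Integrating (5) over the inputs gives a linear excess risk bound. If $\xi$ has a smooth density, the surrogate is $C^\infty$, so analyticity cannot be weakened to smoothness in Theorem 6. The proof rests on the following property of $D$.

**Lemma 10.** *If $S$ attains the maximum in $D(s)$, then $s_i\ge s_j+8$ for all $i\in S$ and $j\notin S$.*

*Proof.* Let $z=D(s)\mathbf 1-s$ and $k=|S|$. Then $\langle a^T,z\rangle\ge M^{|T|}$ for all $T$, with equality for $T=S$. Singletons give $z>0$, so $z_i\le M^k/\alpha=M^{k+1}/2$ for $i\in S$.

For $j\notin S$, the quantity $\langle a^{S\cup\{j\}},z\rangle\ge M^{k+1}$ is a weighted average of $z_j$ and of numbers at most $M^{k+1}/2$. Hence $z_j\ge M^{k+1}$, and $s_i-s_j=z_j-z_i\ge M^{k+1}/2\ge8$. □

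Although $D$ is a maximum of $2^n-1$ terms, only the prefixes of the sorted scores can attain it. The loss and a subgradient are therefore computed from one sort and $n$ of the vectors $a^S$.

*Proof of Theorem 9.* The case $\xi=0$ gives the first statement. Singletons give $D(s+\xi)\ge\max_is_i$, so $\Phi\ge0$.

Let $\sigma^*\in\operatorname{opt}(q)$ and $v=(c(\sigma)-c(\sigma^*))/W$. Fix $\xi$, and let $S$ attain the maximum in $D(s+\xi+v)$. Since $\|\xi+v\|_\infty\le2$, Lemma 10 gives $s_i>s_j$ for $i\in S$ and $j\notin S$. Thus $S$ is a prefix of $\sigma$, and (2) yields $\langle a^S,v\rangle\le0$. It follows that $D(s+\xi+v)\le D(s+\xi)$. Averaging over $\xi$,
$$\phi(q,s)-\underline\phi(q)\ \ge\ \phi(q,s)-\phi(q,s+v)\ \ge\ \langle\mathbb E_qp,v\rangle=\frac\kappa W\big(\ell(q,\sigma)-\ell(q,\sigma^*)\big).$$
This is (5), which implies calibration because $\mathfrak S_n$ is finite. □

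The form $D(s)-\langle p,s\rangle$ is that of Fenchel–Young losses [3], and a maximum over subsets with uniform weights appears in adversarial classification [8]. Exponential offsets are used to realize graph associahedra by truncating a simplex [6]. Every finite loss has a polyhedral surrogate that is calibrated for some link [9], and such surrogates have linear excess risk bounds [10]. The contribution of Lemma 10 is that the link is a plain sort, whatever the weights.

**Proposition 11.** *For any weight system and any positive probability vector $p$, the function $D-\langle p,\cdot\rangle$ attains its minimum, and every minimizer $s$ satisfies $\operatorname{argsort}(s)\subseteq\operatorname{argsort}(\gamma(p))$. Moreover, every weight system is that of a conservative loss.*

*Proof.* The function is invariant along $\mathbf 1$ and is at least $\max_is_i-\langle p,s\rangle$, so it attains its minimum. At a minimizer $s$, the vector $p$ is a convex combination of the $a^S$ over the sets that attain $D(s)$. By Lemma 10, these sets are prefixes of every ranking in $\operatorname{argsort}(s)$. The combination is therefore the representation of Lemma 5, which proves the inclusion.

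Given $\sigma$, take $p=\frac1n\sum_ka^{\sigma[k]}$. By uniqueness in Lemma 5, the sets that attain $D(s)$ are exactly the prefixes of $\sigma$. Hence $c(\sigma):=D(s)\mathbf 1-s$ satisfies (2) with $b(S)=M^{|S|}$. Set $\mathcal Y=[n]$ and $L(i,\sigma)=c_i(\sigma)$. □

Weight systems have $(n-2)2^{n-1}+1$ free parameters, while those of CEU losses have $n-1$. Up to a change of sign, the Gittins indices [11] of a finite discounted Markov chain are also ordered as in Lemma 5 [1]. When the transitions are known, Proposition 11 thus gives a convex loss on noisy rewards whose minimizers order the states by Gittins index.

### 4.2 How much regression can lose

**Proposition 12.** *For every $K>1$, there is a nonnegative conservative loss on three items such that, for every utility $u$, some $q$ and some $\sigma\in\operatorname{argsort}(\mathbb E_qu)$ satisfy $\ell(q,\sigma)\ge K\min_\nu\ell(q,\nu)>0$.*

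*Proof.* Let $\mathcal Y=[3]$, with indices modulo 3, and let $L(i,\sigma)=c_i(\sigma)$. For the ranking $(i,j,k)$, set
$$c_i=0,\qquad c_j=d,\qquad c_k=K^2+K-d,$$
where $d=1$ if $j=i+1$ and $d=K$ otherwise. The laws (2) hold in the form $c_i\ge0$, $\ c_i+Kc_{i+1}\ge K$ and $c_1+c_2+c_3=K^2+K$.

Suppose that $u$ achieves a ratio below $K$ on all distributions with two-point support. Let $q$ have support $\{i,i+1\}$ and smaller mass $m$. The optimal risk lies in $(0,Km]$, while putting $i$ or $i+1$ last costs at least $K^2m$. So the third item has strictly the smallest expected utility.

Letting $q$ tend to the point mass at $i$ along both edges of the simplex gives $u_{i+1}(i)=u_{i+2}(i)$. Put $\Delta_i=u_i(i)-u_{i+1}(i)$. Under the uniform distribution on $\{i,i+1\}$, the ranking $(i,i+1,i+2)$ costs $1/2$ and $(i+1,i,i+2)$ costs $K/2$. Hence $i$ has strictly larger expected utility than $i+1$, that is, $\Delta_i>\Delta_{i+1}$. This cannot hold for all three values of $i$. □

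If ties are broken uniformly at random, the ratio is still at least $K/6$.

### 4.3 When connectedness is not enough

Theorem 4 does not extend to arbitrary losses on rankings.

**Proposition 13.** *For $n=4k+2$ with $k\ge5$, there is a loss whose inner risks have connected sublevel sets but which has no calibrated convex surrogate.*

*Proof.* The commuting swaps $\tau_1,\tau_3,\dots,\tau_{4k+1}$ generate a cube $\{0,1\}^k\times\{0,1\}^k\times\{0,1\}$ in the neighbor graph. For $y\in\mathcal Y=\{0,1\}^k$, let $B_y$ consist of all points $(y,w,0)$ and $(w,y,1)$. These sets are disjoint and connected, and the edge from $(y,y',0)$ to $(y,y',1)$ joins $B_y$ to $B_{y'}$. Add neighbors to them one at a time until they partition $\mathfrak S_n$, and set $L(y,\sigma)=\mathbb 1\{\sigma\notin B_y\}$.

Every sublevel set is a union of sets $B_y$, so it is connected. A calibrated convex surrogate would give an $n$-dimensional one for the 0–1 loss on $2^k$ classes. This requires dimension $2^k-1$ [15], which exceeds $n$. □

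Adding a label with zero loss makes this example satisfy (T2) and the non-strict version of (T1). Strictness is therefore needed.

## 5 Discussion and conclusion

For top-down losses, connected argmins, conservation laws and convex calibration are equivalent. Regression covers only the tasks in which the order of the items already passed is irrelevant. For the others, an index replaces the expected utility, and a hinge loss learns the order that it induces.

We have treated full rankings only, and two questions remain. The offsets $M^{|S|}$ grow exponentially, so (5) does not give polynomial sample complexity, and we do not know whether this growth is necessary. We also do not know whether connectedness implies convex calibration under (T1) alone.

## References

[1] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.*, 1996.

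[2] P. Bhattacharya, L. Georgiadis and P. Tsoucas. Extended polymatroids: properties and optimization. *IPCO*, 1992.

[3] M. Blondel, A. Martins and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[4] C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. *NeurIPS*, 2020.

[5] C. Calauzènes, N. Usunier and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NIPS*, 2012.

[6] S. Devadoss. A realization of graph associahedra. *Discrete Math.*, 2009.

[7] J. Duchi, L. Mackey and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

[8] R. Fathony, A. Liu, K. Asif and B. Ziebart. Adversarial multiclass classification: a risk minimization perspective. *NIPS*, 2016.

[9] J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019.

[10] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

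[11] J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B*, 1979.

[12] D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. *WINE*, 2008.

[13] G. Klimov. Time-sharing service systems I. *Theory Probab. Appl.*, 1974.

[14] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[15] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[16] J. G. Shanthikumar and D. Yao. Multiclass queueing systems: polymatroidal structure and optimal scheduling control. *Oper. Res.*, 1992.

[17] W. Smith. Various optimizers for single-stage production. *Naval Res. Logist. Quart.*, 1956.

[18] M. Smucker and C. Clarke. Time-based calibration of effectiveness measures. *SIGIR*, 2012.

[19] D. Topkis. Adjacency on polymatroids. *Math. Programming*, 1984.

## A Proof of the main result

### A.1 Connected argmins force conservation laws

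Assume statement 2 of Theorem 4. Write $\mathcal P_S$ for the set of rankings that have $S$ as a prefix.

**Step 1. If $t\ge0$ has support $S\neq\emptyset$, then $\operatorname{opt}(t)\subseteq\mathcal P_S$.**

The only swap that leaves $\mathcal P_S$ demotes the last item of $S$. It strictly increases the cost of that item by (T1), and leaves the costs of the other items of $S$ unchanged by (T2). The resulting ranking is therefore not optimal. Being connected, $\operatorname{opt}(t)$ is either contained in $\mathcal P_S$ or disjoint from it.

Since $\operatorname{opt}(t')\subseteq\operatorname{opt}(t)$ for $t'$ near $t$, both alternatives are open conditions on the convex set of nonnegative vectors with support $S$. The first occurs by Lemma 2, so it holds throughout.

**Step 2. The polyhedron $\Pi=\operatorname{conv}\{c(\sigma):\sigma\in\mathfrak S_n\}+\mathbb R^n_+$ is simple.**

This polyhedron has dimension $n$. By Lemma 2, the points $c(\sigma)$ are distinct and are its vertices. Its nonempty proper faces are
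$$F(t)=\operatorname{conv}\{c(\sigma):\sigma\in\operatorname{opt}(t)\}+\operatorname{cone}\{e_i:t_i=0\},\qquad t\ge0,\ t\ne0.$$
Consider an edge $F(t)$ at $c(\sigma)$. If it is bounded, $\operatorname{opt}(t)$ consists of its two endpoints, which must be neighbors. If it is unbounded, $t$ has exactly one zero coordinate, which is $\sigma(n)$ by Step 1. The only possible edge directions are thus
$$d_k(\sigma)=c(\sigma\tau_k)-c(\sigma)\quad(k<n),\qquad d_n(\sigma)=e_{\sigma(n)}.$$
The edge directions at a vertex generate the tangent cone, which has dimension $n$. Hence all $n$ directions occur, and they form a basis.

**Step 3. The laws (2) hold.**

Fix $S$, let $m=|S|$, and take $\sigma\in\mathcal P_S$. Define $a$ by $\langle a,d_m(\sigma)\rangle=1$ and $\langle a,d_k(\sigma)\rangle=0$ for $k\ne m$. Then $c(\sigma)$ minimizes $\langle a,\cdot\rangle$ over $\Pi$, so $a\ge0$ and $F(a)$ is a facet.

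By Step 1, the support of $a$ is a prefix of $\sigma$ and of every $\sigma\tau_k$ with $k\ne m$. It is therefore $S$ or $[n]$. If $m<n$, then $a_{\sigma(n)}=0$. In all cases the support is $S$, and $\operatorname{opt}(a)\subseteq\mathcal P_S$.

At each of its vertices $c(\nu)$, the facet contains all edges but one, by Step 2. The missing direction is $d_m(\nu)$. For $m<n$ this is because $\nu\tau_m\notin\mathcal P_S$, and for $m=n$ it is because $a>0$. So $\operatorname{opt}(a)$ is closed under the swaps $\tau_k$ with $k\ne m$. These swaps connect $\mathcal P_S$, whence $\operatorname{opt}(a)=\mathcal P_S$. Normalizing $a$ gives $a^S$.

**Step 4. The representation (3) holds.**

Fix $y$ and let $f=L(y,\cdot)$. For every $\theta\in\mathbb R^n$, the function $f+\langle\theta,c\rangle$ has a connected argmin. Indeed, adding a large multiple of $a^{[n]}$ to $\theta$ changes the function by a constant and makes $\theta\ge0$. The function is then a positive multiple of an inner risk.

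Consider $\widehat\Pi=\operatorname{conv}\{(c(\sigma),f(\sigma))\}+\mathbb R_+e_{n+1}$. All the points $(c(\sigma),f(\sigma))$ are vertices, and the bounded faces correspond to the argmins above. Every bounded edge therefore joins two neighbors.

The projections of the bounded faces cover $\operatorname{conv}\{c(\sigma)\}$, which has dimension $n-1$. So some bounded face $G$ has dimension at least $n-1$. Each vertex of $G$ has at least $n-1$ edges in $G$, so all its neighbors lie in $G$. Since $\mathfrak S_n$ is connected, $G$ contains every vertex. Thus $f+\langle\theta,c\rangle$ is constant for some $\theta$, which is (3). □

### A.2 Proof of Theorem 4

Section A.1 proves $2\Rightarrow5$. Theorem 9 proves $5\Rightarrow1$, and Lemma 5 with (4) proves $5\Rightarrow4$. The implication $3\Rightarrow2$ is immediate. Below, for $\sigma\in\operatorname{opt}(q)$, we write $q_\epsilon=(1-\epsilon)q+\epsilon q^\sigma$.

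**$1\Rightarrow2$.** Let $\delta$ be given by calibration at $q$. The set $C=\{s:\phi(q,s)\le\underline\phi(q)+\delta\}$ is convex and generates only optimal rankings. It suffices to show that it generates every $\sigma\in\operatorname{opt}(q)$.

Fix $s_0$ with $\phi(q,s_0)\le\underline\phi(q)+\delta/2$. By (1) and calibration at $q_\epsilon$, there is an $\epsilon$-minimizer $s_\epsilon$ of $\phi(q_\epsilon,\cdot)$ with $\operatorname{argsort}(s_\epsilon)=\{\sigma\}$. Since $\Phi\ge0$,
$$(1-\epsilon)\,\phi(q,s_\epsilon)\le\phi(q_\epsilon,s_0)+\epsilon.$$
The right-hand side tends to $\phi(q,s_0)$, so $s_\epsilon\in C$ for small $\epsilon$. This extends the equality of argmins of [5, Th. 2].

**$4\Rightarrow2$.** For $\sigma\in\operatorname{opt}(q)$, (1) gives $\sigma\in\operatorname{argsort}(g(q_\epsilon))$, and hence $\sigma\in\operatorname{argsort}(g(q))$ in the limit. So $\operatorname{opt}(q)=\operatorname{argsort}(g(q))$, which is connected.

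**$2\Rightarrow3$.** By Section A.1, $\ell(q,\cdot)$ equals $\langle\mu,c(\cdot)\rangle$ up to a constant. Adding a multiple of $a^{[n]}$, we may assume $\mu\ge0$. If $\sigma$ is not optimal, Step 2 gives $k$ with $\langle\mu,d_k(\sigma)\rangle<0$, and $k<n$ because $\mu\ge0$. Every ranking thus has a strictly descending path to the connected set $\operatorname{opt}(q)$. □

## B Proof of Theorem 6

**(c) ⇒ (a).** Under (c), the representation of Lemma 5 reads
$$\mu_i/a_i=\sum_{S\ni i}\lambda_S\Big/\sum_{j\in S}a_j.$$
This vector has the same argsort as $\gamma(\mu)$. By (4), $(u_i/a_i)_i$ is a utility.

**(c) ⇒ (d).** Under (c), the sum $\sum_{j\in S}a_jc_j(\sigma)$ over a prefix $S$ depends only on $S$. Subtract the sums for two consecutive prefixes.

**(d) ⇒ (c).** Let $i\ne j$ lie in $S$, and let $\sigma$ start with $i,j$ and have prefix $S$. By (d),
$$c(\sigma\tau_1)-c(\sigma)=\delta_{ij}e_i-\delta_{ji}e_j,$$
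with positive coefficients that depend only on $i$ and $j$. This vector is orthogonal to $a^S$. Hence $a^S_i/a^S_j=\delta_{ji}/\delta_{ij}$ does not depend on $S$.

**(a) ⇒ (b).** Take the square loss.

**(b) ⇒ (c).** Write $\phi_i=\phi(q^{(i)},\cdot)\ge0$, and $\phi_t=\sum_it_i\phi_i$ for $t\in(0,\infty)^n$.

*A continuous minimizer.* An analytic function that is constant on a segment is constant on the line through it. So the minimizers of $\phi_a$ form an affine subspace $s^*+V$. A finite convex function that is bounded on a line is constant along all parallel lines. Since $0\le\phi_i\le\phi_a/a_i$, every $\phi_i$ is invariant under translation by $V$.

On $E=V^\perp$, the convex function $\phi_a$ has a unique minimizer, so it is coercive. Then $\phi_t\ge\min_i(t_i/a_i)\,\phi_a$ is coercive on $E$ too. Its minimizers in $E$ form a bounded affine subspace, which is a single point $g(t)$. The map $g$ is locally bounded and has a closed graph, so it is continuous.

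Calibration gives $\operatorname{argsort}(g(t))\subseteq\operatorname{opt}(t)$, and the argument for $4\Rightarrow2$ gives equality. By (4),
$$g_i(t)=g_j(t)\iff\gamma_i(t)=\gamma_j(t).\tag{6}$$

*Ties propagate along a hyperplane.* Fix $i\neq j$ and let $H=\{t>0:t_i/a_i=t_j/a_j\}$. Let $H_0$ be the nonempty, relatively open subset of $H$ on which all other ratios $t_k/a_k$ are strictly larger. On $H_0$, Lemma 5 gives $\gamma_i=\gamma_j=\lambda_{[n]}$. We claim that $\gamma_i=\gamma_j$ on all of $H$.

Let $t(r)$, $r\in[0,1]$, be a segment from a point of $H_0$ to a point of $H$. By (6), $h(r)=g_i(t(r))-g_j(t(r))$ vanishes near $0$. Suppose that the largest interval $[0,r_0]$ on which it vanishes has $r_0<1$. The graph of $r\mapsto g(t(r))$ over $(0,1)$ is the real-analytic set
$$\Gamma=\{(r,s)\in(0,1)\times E:\nabla\phi_{t(r)}(s)=0\}.$$

We use the curve selection lemma [14]: if $z$ lies in the closure of a semianalytic set $Z$, there is an analytic arc, defined near $0$, that equals $z$ at $0$ and lies in $Z$ for positive parameters. Apply it to $Z=\Gamma\cap\{r<r_0\}$ and $z=(r_0,g(t(r_0)))$. After an analytic change of parameter, the arc has the form $(r_0-\eta^m,s(\eta))$. Choose such an arc with $m\ge1$ minimal.

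By the identity theorem, the arc lies in $\Gamma$ and satisfies $s_i(\eta)=s_j(\eta)$ for small negative $\eta$ as well. If $m$ were even, then $s(-\eta)=s(\eta)$ because $\Gamma$ is a graph. The arc would then be analytic in $\eta^2$, contradicting minimality. So $m$ is odd, and $h$ vanishes on an interval beyond $r_0$. This contradiction, together with (6), proves the claim.

*Conclusion.* By continuity, $\gamma_i=\gamma_j$ on the closure of $H$. Let $t$ equal $a$ on $S$ and $0$ elsewhere. Then $\gamma(t)$ is constant on $S$. All sets in the representation of $t$ are contained in $S$, so the only one is $S$ itself. Thus $t$ is proportional to $a^S$. □

## C Proof of Proposition 8

Take $q^{(i)}$ to be the point mass at $e_i$. Then (3) holds by definition, and it remains to prove (2).

Sample in advance the sequence of categories of each thread. Fix $S$, and call a maximal block of consecutive categories in $S$ within a thread a *run*. A run that is currently at $i\in S$ has expected remaining length $A^S_i$, where $A^S=(I-P_{SS})^{-1}\mathbf 1>0$. Let $R_h$ be the total remaining length of the runs in progress at the start of step $h$. By the Markov property,
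$$\sum_{i\in S}A^S_ic_i(\sigma)=\mathbb E\sum_hR_h.$$

One message is handled per step. The initial runs, of total length $T_0$, therefore contribute at least $T_0(T_0+1)/2$ to $\sum_hR_h$. Each later run, of length $T$, contributes at least $T(T+1)/2$. The sum of these bounds has finite expectation and does not depend on $\sigma$.

If $S$ is a prefix of $\sigma$, the initial runs are completed first, and each later run is handled without interruption as soon as it starts. All the bounds are then attained.

Otherwise, some $j\notin S$ is ranked above some $i\in S$. The initial message of $j$ is handled before that of $i$, so the initial runs stall for a step while unfinished. The first bound is then strict. Normalizing $A^S$ gives (2). □
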